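# Loss and recovery of the golden ratio in the matrix secant method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monsalve and Raydan proposed a secant method for nonlinear matrix equations in which the derivative is replaced by one $n\times n$ matrix, and their experiments on quadratic equations suggested q-superlinear convergence. We show that the scalar theory fails for $n\ge2$. Near a nonsingular root of a holomorphic map, the first step is unbounded unless the map is affine. For a quadratic equation with nonsingular leading coefficient and simple eigenvalues, the error after any fixed number of steps is of first order in the initial error, in almost every direction. The reason is that the linearized method induces a rational map whose degree is the number of derangements of $n$ objects. Under a regularity condition on the secant matrices, the runs that are superlinear uniformly over all vectors have measure zero. For an explicit class of problems of even dimension, a positive proportion of nearby starting pairs converge exactly linearly. Finally, we correct the method for quadratic equations by changing one similarity transformation. For generic coefficients and in exact arithmetic, the corrected method converges from almost every pair of scalar starting matrices, with q-order $(1+\sqrt5)/2$.

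**Keywords:** Secant method, nonlinear matrix problems, quadratic matrix equation, order of convergence, derangements.

## 1 Introduction

This paper studies the order of the secant method that Monsalve and Raydan [8] proposed for the following problem:

$$\text{given } F:\mathbb C^{n\times n}\to\mathbb C^{n\times n},\quad\text{find } X_* \text{ with } F(X_*)=0. \tag{1}$$

Throughout, $F$ is holomorphic (Fréchet differentiable over $\mathbb C$) near $X_*$, and $F'(X_*)$ is nonsingular. The main examples are the quadratic equation $AX^2+BX+C=0$, whose solutions are called solvents [5], and the equation $X^{-1}-A=0$.

**Algorithm 1** Matrix secant method [8]

> Given $X_{-1},X_0\in\mathbb C^{n\times n}$
> **for** $k=0,1,\dots$ **do**
> &emsp;**Set** $S_{k-1}=X_k-X_{k-1}$ and $Y_{k-1}=F(X_k)-F(X_{k-1})$
> &emsp;**Set** $A_k=Y_{k-1}S_{k-1}^{-1}$
> &emsp;**Set** $X_{k+1}=X_k-A_k^{-1}F(X_k)$
> **end for**

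A step is *defined* if $S_{k-1}$ and $Y_{k-1}$ are nonsingular, and then the direct and inverse versions in [8] agree. A *run* is an infinite sequence of defined steps. The method is attractive because it needs no derivatives and no operators of size $n^2\times n^2$. For $n=1$ its order is $\varphi=(1+\sqrt5)/2$.

In [8], q-superlinear convergence is proved for a specialized iteration, the secant-Schulz method, with simultaneously diagonalizable data. For quadratic equations it is reported from experiments and left unproved; see also the survey [9]. Macías, Martínez and Pérez [6] give sufficient conditions for local and superlinear convergence. We know of no result that decides what the method does when the matrices do not commute.

For $n\ge2$ we obtain the following answers.

- The method is locally convergent, in the usual sense that keeps the iterates near $X_*$, only if $F(X)=M(X-X_*)$ (Theorem 2.1).
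- If $F'(X_*)E=M(EK-ZE)$ and $K$ has distinct eigenvalues, then no fixed number of steps has order greater than one (Corollary 3.1). For a class of such derivatives in even dimension, with $Z=0$ and two eigenvalues in $K$, exactly linear convergence has positive probability (Theorem 3.2).
- Scalar starting matrices, as used in [8], do not restore the order. For a generic quadratic equation with leading coefficient of size $t\to0$, each step gains exactly one power of $t$ (Theorem 4.1).
- Runs of R-order at least $\varphi$ do exist at a solvent with distinct eigenvalues of a monic quadratic equation. Those that satisfy condition (12) below and a regularity condition eventually depend on only $n^2+n$ parameters, out of $2n^2$ (Theorem 4.2).

We then give a corrected method for quadratic equations, which coincides with Algorithm 1 for commuting data. For generic coefficients it converges with q-order $\varphi$ from almost all scalar starting matrices (Theorem 4.3).

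Section 2 treats general maps, Section 3 treats derivatives of Sylvester type, and Section 4 treats the quadratic equation. Section 5 states what remains open.

## 2 The secant equation and local convergence

We write $E_k=X_k-X_*$ and use the spectral norm. "Almost every" refers to Lebesgue measure. Multiplying $F$ on the left by a nonsingular constant matrix does not change the iterates.

Since $F(X_k)=-A_kS_k$ and $A_{k+1}S_k=Y_k$, we have

$$F(X_{k+1})=(A_{k+1}-A_k)S_k,\qquad S_{k+1}=G_kS_k,\quad G_k=A_{k+1}^{-1}A_k-I. \tag{2}$$

Multipoint secant methods for vectors need their points to be in general position [10]. For Algorithm 1, no nonlinear map escapes this difficulty.

**Theorem 2.1** *Let $n\ge2$. Either $F(X)=M(X-X_*)$ near $X_*$ for a constant matrix $M$, or for all $r,\rho>0$ there is a nonempty open set of pairs within distance $r$ of $X_*$ for which the first step is defined and $\|E_1\|>\rho$.*

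**Proof.** Suppose that the second alternative fails for some $r,\rho$. By continuity, $\|E_1\|\le\rho$ whenever the first step is defined. Decrease $r$ so that $F$ is biholomorphic on the ball of radius $r$ about $X_*$.

Fix $X_0$ in this ball with $F(X_0)$ nonsingular. Then

$$\|S_{-1}Y_{-1}^{-1}\|\le(r+\rho)\|F(X_0)^{-1}\|.$$

Take $X_{-1}=X_0-sH$ and let $s\to0$. The rational function $H\mapsto H(F'(X_0)H)^{-1}$ is then bounded outside a hypersurface. By the theorems of Riemann and Liouville it is constant. Thus $F'(X_0)H=M(X_0)H$ for all $H$. Such points $X_0$ are dense, so this holds throughout the ball.

It follows that column $j$ of $F(X)$ depends only on column $j$ of $X$, with Jacobian $M(X)$. Hence $M(X)$ is a function of the first column alone, and also of the second column alone. Therefore $M$ is constant. □

This leaves the possibility that most nearby pairs behave as in the scalar case. We now show that they do not.

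## 3 Special case: derivatives of Sylvester type

In this section

$$F'(X_*)E=M(EK-ZE), \tag{3}$$

where $M$ is nonsingular and $K,Z$ have no common eigenvalue. The quadratic equation with nonsingular $A$ has this form, with $K=X_*$ and $Z=-X_*-A^{-1}B$. So do algebraic Riccati equations. So does $X^{-1}-A=0$, with $K=A$ and $Z=0$; note that for noncommuting iterates Algorithm 1 differs from the secant-Schulz method. We may take $M=I$.

Apply Algorithm 1 to the linear map (3), and put $W_k=S_kKS_k^{-1}$. Then $A_{k+1}=W_k-Z$. By (2), $(W_k,W_{k+1})=\Phi(W_{k-1},W_k)$, where

$$\Phi(W',W)=(W,\;GWG^{-1}),\qquad G=(W-Z)^{-1}(W'-W). \tag{4}$$

Let $\mathcal C$ be the similarity class of $K$. Let $d_n$ be the number of permutations of $n$ objects without fixed points, so that $d_1=0$, $d_2=1$, $d_3=2$, $d_4=9$.

**Theorem 3.1** *Let $n\ge2$ and let $K$ have distinct eigenvalues. Then $\Phi$ is a rational self-map of $\mathcal C\times\mathcal C$, and a generic point has exactly $d_n$ preimages. In particular, its image is dense.*

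**Proof.** The function $\det(W-Z)$ is not identically zero on $\mathcal C$, as we see by taking $W$ triangular in a Schur basis of $Z$. Nor is $\det(W'-W)$, as we see by taking diagonal matrices that differ by a derangement. So $\Phi$ is a rational map.

Fix $W$ with $W-Z$ nonsingular, and change basis so that $W=K=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$. A matrix $G$ satisfies $GKG^{-1}=VKV^{-1}$ exactly when $G=VT$, with $T=\operatorname{diag}(t_1,\dots,t_n)$ nonsingular. Then $W'=K+NT$, where $N=(K-Z)V$. We must therefore count, for generic $N$, the solutions $t\in(\mathbb C\setminus\{0\})^n$ of

$$\det(K-\kappa_jI+NT)=0,\qquad j=1,\dots,n. \tag{5}$$

Column $j$ of the $j$th determinant is $t_jNe_j$. Dividing by $t_j$ leaves a polynomial $g_j$ that is independent of $t_j$ and affine in each other variable. We homogenize the $g_j$ on $(\mathbb P^1)^n$. We show by induction on $n$ that, for generic $N$, they have finitely many common zeros and that no zero has a coordinate $0$ or $\infty$. For $n=1$ this is clear, since $g_1=N$.

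At a common zero, let $I_0$ and $I_\infty$ be the sets of indices with $t_i=0$ and $t_i=\infty$, and let $J$ contain the other indices. We may assume that all principal minors of $N$ are nonzero, as in Friedland's treatment of inverse eigenvalue problems [3].

For $j\notin I_0$, expand $g_j$ along the columns in $I_0$, and take the Schur complement of the block indexed by $I_\infty$. This gives

$$\det(K_J-\kappa_jI+\widetilde NT_J)=0,$$

where $\widetilde N$ does not depend on $j$. A matrix of order $|J|$ thus has $|J|+|I_\infty|$ distinct eigenvalues. Hence $I_\infty$ is empty, and $\widetilde N$ is the principal submatrix $N_J$.

Suppose that $l\in I_0$. Then $T_J$ solves the smaller problem (5) for $K_J,N_J$, so by induction it has finitely many possible values. These do not depend on $N_{ll}$. For each of them, $g_l$ is affine in $N_{ll}$ with slope $\prod_{i\ne l}(\kappa_i-\kappa_l)\ne0$. So $g_l\neq0$ for generic $N$, and $I_0$ is empty.

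The zero set is now a compact algebraic subset of $\mathbb C^n$, hence finite. This completes the induction.

Bézout's theorem on $(\mathbb P^1)^n$ states that $n$ multihomogeneous forms with finitely many common zeros have, with multiplicity, as many zeros as the permanent of their degree matrix [11]. Here that matrix has zeros on the diagonal and ones elsewhere, so its permanent is $d_n$.

Finally, the $n$ functions $\det(W'-\kappa_jI)$ have independent differentials along $\mathcal C$. Thus (5) cuts out a manifold transversally in the variables $(N,T)$. By Sard's theorem the solutions are simple for generic $N$. □

The same Bézout number bounds the totally mixed equilibria of a game in which each player has two strategies [7].

For $n=1$ the linearized method stops after one step. Initial errors of size $t$ then produce errors of sizes $t^2,t^3,t^5,t^8,\dots$. For $n\ge2$ all these exponents are equal to one.

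**Corollary 3.1** *Let $n\ge2$, and let (3) hold with $K$ having distinct eigenvalues. For almost every pair $(H_{-1},H_0)$ there are nonzero matrices $H_1,H_2,\dots$ with the following property. For every $k$ and all sufficiently small $t\ne0$, the first $k$ steps from $X_*+tH_{-1}$, $X_*+tH_0$ are defined, and*

$$E_k=tH_k+O(t^2).$$

*Consequently, if the starting matrices are drawn independently and uniformly from the ball of radius $r$ about $X_*$, then for fixed $k$ and $p>1$ the probability that $\|E_k\|\le r^p$ tends to zero as $r\to0$.*

**Proof.** For the linear problem, the map $(H_{-1},H_0)\mapsto(S_{-1},S_0)$ is birational, because $F'(X_*)H_0=-(W_{-1}-Z)S_0$. By Theorem 3.1, each map $(H_{-1},H_0)\mapsto(W_{k-1},W_k)$ therefore has dense image. Outside countably many hypersurfaces, all the matrices $W_k-Z$ and $W_k-W_{k-1}$ are nonsingular. The linear iterates $H_k$ then form a run. They are nonzero because their residuals $-A_kS_k$ are nonsingular.

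For the nonlinear problem, the matrices $E_k/t$ are the iterates for the map $H\mapsto F(X_*+tH)/t$. This map is holomorphic in $t$ and equals $F'(X_*)$ at $t=0$, which gives the expansion. The last assertion follows by dominated convergence. □

The nonsingularity conditions in this proof are also algebraic in the entries of $F'(X_*)$. Hence the conclusion holds for almost every derivative, whether or not it has the form (3).

Corollary 3.1 concerns a fixed number of steps. In the next case a conserved matrix lets us follow the whole run. We say that a run converges *exactly linearly* if

$$0<\liminf_{k\to\infty}\|E_k\|^{1/k}\le\limsup_{k\to\infty}\|E_k\|^{1/k}<1 .$$

**Theorem 3.2** *Let $n$ be even, and let $F'(X_*)E=ME(I+\eta J)$, where $J^2=I$, $\operatorname{tr}J=0$ and $\eta\ne0,\pm1$. Let $\pi(r)$ be the proportion of starting pairs within distance $r$ of $X_*$ that converge exactly linearly. Then $\liminf_{r\to0}\pi(r)\ge\pi_\eta>0$, where $\pi_\eta$ depends only on $\eta$ and $J$, and $\pi_\eta\to1$ as $\eta\to0$.*

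**Proof.** Here $K=I+\eta J$ and $Z=0$. For $W\in\mathcal C$ put $\widehat W=2I-W$, so that $W\widehat W=(1-\eta^2)I$. This relation gives, for $W,W'\in\mathcal C$,

$$(W-W')W=\widehat{W'}(W-W'),\qquad [W,W']W=\widehat W[W,W'],$$

where $[W,W']=WW'-W'W$. These are the familiar identities for a pair of projections. Define

$$G(W',W)=W^{-1}W'-I,\qquad W''=W^{-1}\widehat{W'}W,\qquad \Gamma(W',W)=\frac{W^{-1}W'[W,W']}{1-\eta^2}.$$

Substitution yields

$$G(W',W)W=W''G(W',W),\qquad G(W,W'')\,G(W',W)=\Gamma(W',W)=\Gamma(W,W''). \tag{6}$$

Thus the linear problem has $S_{k+2}=\Gamma S_k$ for $k\ge0$, with a constant matrix $\Gamma$.

For the nonlinear problem, again put $W_k=S_kKS_k^{-1}$, and let $\Gamma_k=\Gamma(W_{k-1},W_k)$. Let $\chi_k$ be the larger of the condition numbers of $S_{k-1},S_k$. Let $\epsilon_k$ be the largest of $\|E_{k-1}\|,\|E_k\|,\|E_{k+1}\|$. Suppose that $\Gamma_k$ lies in a fixed compact set $\mathcal G$ of nonsingular matrices. Write $O^*(x)$ for a quantity bounded by a constant times $x$ times a fixed power of $\chi_k$.

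The matrices $W_{k-1}^{\pm1}$, $W_k^{\pm1}$ and $G=G(W_{k-1},W_k)$ are $O^*(1)$. By (6), so is $G^{-1}$. Since $F'$ is locally Lipschitz,

$$A_k=W_{k-1}+O^*(\epsilon_k),\qquad A_{k+1}=W_k+O^*(\epsilon_k).$$

Suppose that $\epsilon_k$ times a suitable power of $\chi_k$ is small. Then we obtain in turn

$$G_k=G+O^*(\epsilon_k),\qquad W_{k+1}=GW_kG^{-1}+O^*(\epsilon_k),\qquad A_{k+2}=W_{k+1}+O^*(\epsilon_k).$$

For the last estimate we use that $S_{k+1}=G_kS_k$ has norm $O^*(\epsilon_k)$ and condition number $O^*(1)$. Also $E_{k+1}=O^*(\|S_k\|)$, by (2) and the nonsingularity of $F'(X_*)$.

Together with (6), these estimates give an absolute exponent $m$ with the following property. If $\epsilon_k\chi_k^m$ is small enough, then the next two steps are defined, and

$$\|\Gamma_{k+1}-\Gamma_k\|+\|S_{k+2}S_k^{-1}-\Gamma_k\|\le c\,\epsilon_k\chi_k^m,\qquad \epsilon_{k+1}\le c\,\chi_k^m\|S_k\|. \tag{7}$$

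Let $\Omega_\eta$ be the open cone of pairs $(H_{-1},H_0)$ for which the linear problem has nonsingular $S_{-1},S_0,\Gamma$ and

$$\|\Gamma\|\operatorname{cond}(\Gamma)^{2m}<1.$$

Fix such a pair. Choose a compact neighborhood $\mathcal G$ of $\Gamma$ on which norms are at most $a$ and condition numbers are at most $b$, with $ab^{2m}<1$. Start from $X_*+rH_{-1}$, $X_*+rH_0$.

As long as the matrices $\Gamma_j$ and $S_{j+2}S_j^{-1}$ stay in $\mathcal G$, we have

$$\|S_k\|=O(ra^{k/2}),\qquad \chi_k=O(b^{k/2}),\qquad \epsilon_k\chi_k^m=O\big(r(ab^{2m})^{k/2}\big).$$

The last bounds have sum $O(r)$. By (7) and induction, for small $r$ all these matrices stay within $O(r)$ of $\Gamma$. So $\|S_k\|$ lies between two decreasing geometric sequences. By (7), $\|E_k\|$ decreases at least geometrically. It decreases at most geometrically because $S_k=-A_k^{-1}F(X_k)=O^*(\|E_k\|)$.

By Fatou's lemma, we may take for $\pi_\eta$ the proportion of $\Omega_\eta$ in the product of the two unit balls.

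To see that $\Omega_\eta$ is nonempty, use a basis in which $J=\operatorname{diag}(I,-I)$, and let $N=\begin{pmatrix}0&I\\I&0\end{pmatrix}$. Every pair in $\mathcal C\times\mathcal C$ occurs as $(W_{-1},W_0)$. For $W=K$ and $W'=e^{sN}Ke^{-sN}$ we have $[W,W']=-4s\eta^2N+O(s^2)$. Hence $\Gamma\to0$ with bounded condition number as $s\to0$.

Finally, fix a generic pair $(H_{-1},H_0)$ and let $\eta\to0$. Then

$$\Gamma/\eta^2\to[H_0JH_0^{-1},\,S_{-1}JS_{-1}^{-1}].$$

By the same example, this limit is nonsingular for almost every pair. So almost every pair lies in $\Omega_\eta$ for small $\eta$, and $\pi_\eta\to1$. □

The first test problem of [8] is $F(X)=(X-C)(X-I)$, with $C=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Theorem 3.2 applies at its solvent $X_*=C$, with $J=iC$ and $\eta=i$. The experiment reported there could not detect this, because its scalar starting matrices make all the iterates commute.

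## 4 Quadratic matrix equation

Let $F(X)=AX^2+BX+C$. The secant matrices are

$$A_k=A(X_k+U_{k-1})+B,\qquad U_k=S_kX_kS_k^{-1}. \tag{8}$$

The same conjugation appears in the noncommutative Vieta formulas [4]. For any solvent $X_*$ we have $F(X_k)=(AX_k+B)E_k+AE_kX_*$. Therefore

$$A_kE_k-F(X_k)=A(U_{k-1}E_k-E_kX_*), \tag{9}$$

and the left side equals $A_kE_{k+1}$. Identity (9) holds whatever matrix is used for $U_{k-1}$ in (8).

Corollary 3.1 does not cover scalar starting matrices, so we treat them separately. We measure the gain per step by a small parameter in the leading coefficient.

**Theorem 4.1** *Let $n\ge2$, $X_{-1}=\alpha I$ and $X_0=\beta I$, with $\alpha\ne\beta$. Apply Algorithm 1 to $tAX^2+BX+C=0$, and let $X_*$ be the solvent that tends to $-B^{-1}C$ as $t\to0$. For almost every $(A,B,C)$ and every $k\ge0$, the first $k$ steps are defined for small $t\ne0$, and*

$$E_k=t^k(H_k+O(t))\quad\text{with } H_k \text{ nonsingular}.$$

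**Proof.** Put $K=-B^{-1}C$ and $N=-B^{-1}A$. If $U_{k-1}$ is bounded as $t\to0$, then $A_k=B+O(t)$, and (9) gives

$$E_{k+1}=t(N+O(t))(E_kX_*-U_{k-1}E_k).$$

Since $U_{-1}=\alpha I$ and $U_0=\beta I$, we find

$$H_0=\beta I-K,\qquad H_1=NH_0(K-\alpha I),\qquad H_2=NH_1(K-\beta I). \tag{10}$$

Suppose that the assertion holds up to an index $k\ge2$. Then $S_{k-1}=-t^{k-1}(H_{k-1}+O(t))$, so $U_{k-1}=H_{k-1}KH_{k-1}^{-1}+O(t)$. Hence

$$H_{k+1}=N\big(H_kK-H_{k-1}KH_{k-1}^{-1}H_k\big). \tag{11}$$

These formulas are rational in $(N,K)$. It therefore suffices to find one pair for which all $H_k$ are nonsingular.

Let $\omega=e^{2\pi i/n}$. Take $N$ to be the cyclic shift and $K=c\operatorname{diag}(1,\omega,\dots,\omega^{n-1})$, with $c>\max(|\alpha|,|\beta|)$. Then $KN=\omega NK$. Induction in (10) and (11) gives

$$H_k=-(1-\omega)^{k-2}N^kK^{k-2}(K-\alpha I)(K-\beta I)^2,\qquad k\ge2,$$

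which is nonsingular. □

If $N$ and $K$ commute, (9) gives $E_{k+1}=O(t\|E_k\|\|E_{k-1}\|)$, and the exponents are $1,2,4,7,12,\dots$. For generic coefficients they are $1,2,3,4,5,\dots$. The fixed point iteration $X\mapsto-B^{-1}(tAX^2+C)$ already achieves those.

From now on $A$ is nonsingular, and we normalize it to $A=I$. We next describe runs on which the scalar behavior survives. Let $X_*$ have distinct eigenvalues, and put $Z=-X_*-B$. Consider the condition

$$F(X_{k+1})F(X_k)^{-1}\to0. \tag{12}$$

It says that $F(X_k)v$ decreases q-superlinearly, uniformly over all vectors $v\ne0$. By (2) it is equivalent to $A_{k+1}A_k^{-1}\to I$. In particular, it holds whenever the secant matrices converge to a nonsingular limit.

If $X_k\to X_*$, then by (8) every cluster point of $(A_k)$ has the form $W-Z$, with $W$ similar to $X_*$. We call $W-Z$ *regular* if it is nonsingular and has no zero diagonal entry in an eigenbasis of $W$. This excludes only a proper algebraic subset of the similarity class. It excludes nothing if $Z$ is scalar.

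**Theorem 4.2** *Let $A=I$, and let $X_*$ be a solvent with distinct eigenvalues and nonsingular $F'(X_*)$. Let $\Sigma$ be the set of starting pairs whose run converges to $X_*$, satisfies (12), and has a regular cluster point of $(A_k)$.*

*(a) Each of these runs has R-order at least $\varphi$, and its secant matrices converge.*

*(b) There are countably many holomorphic maps, defined on balls in $\mathbb C^{n^2+n}$, such that each of these runs has a pair $(X_k,X_{k+1})$ in one of their images. Each map sends a subset of full measure of its ball injectively into $\Sigma$.*

*(c) For $n\ge2$, the set $\Sigma$ is nonempty and has measure zero.*

**Proof.** Put $V_k=S_kX_{k+1}S_k^{-1}=U_k+S_k$. By (2) and (8),

$$A_{k+1}=X_k+V_k+B,\qquad U_{k-1}=V_k+A_{k+1}G_k,\qquad U_{k+1}=G_kV_kG_k^{-1}. \tag{13}$$

*Coordinates.* Fix a regular $W-Z$. For matrices near $X_*$ or $W$, let $\Lambda(\cdot)$ be the diagonal matrix of eigenvalues, in a fixed order. Let $Q(\cdot)$ and $P(\cdot)$ be holomorphic eigenvector matrices near $X_*$ and $W$, respectively. Normalize $P$ so that $P(W)^{-1}P(\cdot)$ has unit diagonal. Then $P$ takes values in an affine space $\mathcal P$ of dimension $n^2-n$.

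While the run is in these neighborhoods, put $P_k=P(U_k)$. Eigenvectors are unique up to scaling, so there are diagonal matrices $\sigma_k,\sigma_k',\tau_k$ with

$$S_k=P_k\sigma_kQ(X_k)^{-1}=P(V_k)\sigma_k'Q(X_k+S_k)^{-1},\qquad G_k=P_{k+1}\tau_kP(V_k)^{-1}. \tag{14}$$

It follows that $\sigma_{k+1}=\tau_k\sigma_k'$. The middle equation of (13) splits into an equation for the eigenvalues and one for the eigenvectors:

$$\Lambda\big(V_k+A_{k+1}P_{k+1}\tau_kP(V_k)^{-1}\big)=\Lambda(X_k-S_{k-1}), \tag{15}$$

$$P_{k-1}-P_k=h_k,\qquad h_k:=P(V_k+A_{k+1}G_k)-P_k. \tag{16}$$

Now regard the triples $(X_k,P_k,\sigma_k)$ as independent variables near $(X_*,P(W),0)$. Define $S_k$ by (14), put $V_k=P_k\Lambda(X_k)P_k^{-1}+S_k$, and define $A_{k+1}$ and $\sigma_k'$ by (13) and (14). Then $\Lambda(V_k)=\Lambda(X_k+S_k)$ and $\sigma_k'$ is diagonal. This is clear for nonsingular $\sigma_k$, and follows in general by continuity.

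At the base point, the derivative of the left side of (15) with respect to $\tau_k$ is multiplication by the diagonal of $P(W)^{-1}(W-Z)P(W)$. By regularity it is invertible. So (15) has a unique small solution $\tau_k$, holomorphic in the variables with indices $k-1,k,k+1$. It vanishes when $\sigma_{k-1}=\sigma_k=0$. Hence

$$\tau_k,\,h_k=O(\|\sigma_{k-1}\|+\|\sigma_k\|),\qquad S_k,\,\sigma_k'=O(\|\sigma_k\|). \tag{17}$$

*Proof of (a).* Let $W-Z$ be the regular cluster point. Suppose that $k$ is large and $A_k$ is near $W-Z$. By (12), $A_{k+1}$ and $A_{k+2}$ are also near it, and $G_k$ is small. Thus the actual $\tau_k$ is the small solution of (15), and

$$\|A_{k+1}-A_k\|=\|A_{k+1}G_k\|=O(\|S_{k-1}\|+\|S_k\|).$$

Condition (12) makes the errors, and hence the steps, summable. So $(A_k)$ cannot leave the neighborhood after a sufficiently late and close visit, and it converges to $W-Z$. By (17),

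$$\|\sigma_{k+1}\|\le c\|\sigma_k\|(\|\sigma_{k-1}\|+\|\sigma_k\|),$$

which gives R-order at least $\varphi$.

*Proof of (b).* We use Perron's method, solving some equations forward and the others backward. Given $\sigma_0,\sigma_1$ near $0$ and $P_\infty\in\mathcal P$ near $P(W)$, consider

$$\sigma_{k+1}=\tau_k\sigma_k'\ \ (k\ge1),\qquad X_k=X_*-\sum_{j\ge k}S_j,\qquad P_k=P_\infty+\sum_{j>k}h_j\ \ (k\ge0). \tag{18}$$

The unknowns are $(\sigma_k)_{k\ge2}\in\ell^1$ and $(X_k,P_k)_{k\ge0}\in\ell^\infty$. By (17), the right sides define a holomorphic map near the constant sequence $(X_*,P(W),0)$.

At that sequence, the derivative of the first right side is zero. The derivatives of the other two involve only the increments of $\sigma$. The total derivative is therefore nilpotent. By the implicit function theorem, (18) has a unique nearby solution, and it is holomorphic in the $n^2+n$ parameters $(\sigma_0,\sigma_1,P_\infty)$. Our map sends these parameters to $(X_0,X_1)$.

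If a run from $\Sigma$ has its limit $\lim A_k$ near $W-Z$, then a late tail of it solves (18), after renumbering. Countably many such neighborhoods cover all regular limits. This proves the first assertion of (b).

Conversely, suppose that a solution of (18) has all $\sigma_k$ nonsingular. Then the $A_k$ are its secant matrices, and (14)–(16) give $A_kS_k=A_{k+1}(S_k+S_{k+1})$. So $F(X_k)+A_kS_k$ is independent of $k$. It tends to zero, and therefore vanishes. The solution is thus a run from $\Sigma$, and this run determines the parameters.

It remains to show that no $\det\sigma_k$ vanishes identically in the parameters. Choose $P_\infty$ so that $Q(X_*)^{-1}P_\infty$ has no zero diagonal entry. Take $\sigma_0=sI$ and $\sigma_1=s^2I$, and let $s\to0$. Then $\sigma_k'=\sigma_k+O(s\|\sigma_k\|)$. If $\sigma_k=O(s\|\sigma_{k-1}\|)$, first order perturbation of the eigenvalues in (15) gives

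$$\tau_k=\Delta\sigma_{k-1}+O(s\|\sigma_{k-1}\|)$$

with a fixed nonsingular diagonal $\Delta$. By induction, $s^{-m_k}\sigma_k$ has a nonsingular limit, where $m_0=1$, $m_1=2$ and $m_{k+1}=m_k+m_{k-1}$. This proves (b).

*Proof of (c).* Since $n^2+n<2n^2$, the images in (b) have measure zero.

The rational map $(X_{-1},X_0)\mapsto(X_0,X_1)$ is generically injective. Indeed, its value determines $A_0=-F(X_0)S_0^{-1}$, and hence $U_{-1}$. Then $T=S_{-1}^{-1}$ is the unique solution of $X_0T-TU_{-1}=I$, provided that $X_{-1}$ and $X_0$ have disjoint spectra. So the Jacobian of this map is not identically zero, and preimages of null sets are null. □

For quaternion equations the extra conditions in Theorem 4.2 are automatic. We identify the quaternions with the matrices $\begin{pmatrix}a&b\\-\bar b&\bar a\end{pmatrix}$.

**Corollary 4.1** *Let $B,C$ be quaternions, and let $X_*$ be a nonreal quaternion root of $X^2+BX+C$ with $\operatorname{tr}(2X_*+B)\ne0$. The quaternion starting pairs whose run converges q-superlinearly to $X_*$ form a null set in $\mathbb R^8$.*

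**Proof.** The eigenvalues of $X_*$ and $Z$ have different real parts, so $F'(X_*)$ is nonsingular. A quaternion is a multiple of a unitary matrix. Hence q-superlinear convergence is equivalent to (12), and $(A_k)$ is bounded by (8).

In a unitary eigenbasis of $W$, both diagonal entries of a cluster point $W-Z$ have real part $\frac12\operatorname{tr}(2X_*+B)$. So every cluster point is regular.

The images in Theorem 4.2(b) lie in countably many complex submanifolds of positive codimension. The quaternion pairs are a real form of $\mathbb C^8$, so they meet these submanifolds in null sets. For the same reason the Jacobian in part (c) is nonzero at almost every quaternion pair, and that argument applies unchanged. □

We now correct the method. Identity (9) shows what is needed: $U_{k-1}$ should be close to $E_kX_*E_k^{-1}$. The secant equation conjugates by $S_{k-1}$, which does not achieve this. A suitable conjugating matrix can be generated by one additional recurrence.

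**Algorithm 2** Corrected secant method for $X^2+BX+C=0$

> Given $\alpha,\beta\in\mathbb C$
> **Set** $X_{-1}=\alpha I$, $X_0=\beta I$, $R_{-1}=R_0=I$
> **for** $k=0,1,\dots$ **do**
> &emsp;**Set** $A_k=X_k+R_k^{-1}X_{k-1}R_k+B$
> &emsp;**Set** $X_{k+1}=X_k-A_k^{-1}F(X_k)$
> &emsp;**Set** $R_{k+1}=R_{k-1}R_kA_k$
> **end for**

If $B$ and $C$ commute, the conjugations disappear and we recover Algorithm 1. The proof below shows that Algorithm 2 computes remainders of scalar polynomials modulo $\lambda^2I+\lambda B+C$. That idea is due to Dennis, Traub and Weber [2], who raise the degree by one at each step. Cyclic reduction [1] obtains quadratic convergence by a related doubling. Here the degrees are Fibonacci numbers.

**Theorem 4.3** *Suppose that $\lambda^2I+\lambda B+C$ has $2n$ distinct eigenvalues and that any $n$ of the corresponding eigenvectors are independent, as is the case for generic $B,C$. For almost every $(\alpha,\beta)\in\mathbb C^2$, Algorithm 2 is well defined. It converges to the solvent $X_*$ whose eigenvalues give the $n$ smallest values of*

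$$\psi(\lambda)=|\lambda-\alpha|\,|\lambda-\beta|^{\varphi},$$

*and $\|E_{k+1}\|/\|E_k\|^{\varphi}$ tends to a finite positive limit.*

**Proof.** Let $p_{-1}(\lambda)=\alpha-\lambda$, $p_0(\lambda)=\beta-\lambda$ and $p_{k+1}=p_{k-1}p_k$. We claim that, as long as the algorithm is defined, every solvent $X$ satisfies

$$R_k(X_k-X)=p_k(X). \tag{19}$$

This holds for $k=-1,0$. Assume it up to $k$, and multiply (9) by $R_{k-1}R_k$. Since $p_k(X)$ commutes with $X$,

$$R_{k+1}(X_k-X)-R_{k-1}R_kF(X_k)=R_{k-1}(X_{k-1}-X)p_k(X)=p_{k+1}(X). \tag{20}$$

If $A_k$ is nonsingular, this is (19) for $k+1$.

By hypothesis, every choice of $n$ eigenpairs defines a solvent. Let $X,X'$ be solvents with complementary spectra. The matrix $\begin{pmatrix}I&I\\X&X'\end{pmatrix}$ is nonsingular, because its two block columns span complementary invariant subspaces of the companion matrix. So $X'-X$ is nonsingular. Subtracting the two instances of (20) gives

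$$R_{k+1}(X'-X)=p_{k+1}(X)-p_{k+1}(X'). \tag{21}$$

The determinant of the right side is a polynomial in $(\alpha,\beta)$. It is not identically zero: for $\alpha=\beta\to\infty$ the right side is $m\alpha^{m-1}(X'-X+o(1))$, where $m=\deg p_{k+1}$. Hence for almost every $(\alpha,\beta)$ all $R_k$ and $A_k$ are nonsingular.

For almost every $(\alpha,\beta)$, moreover, the values $\psi(\lambda_i)$ at the eigenvalues are positive and distinct. So are the ratios $\psi(\lambda_j)/\psi(\lambda_i)$ with $i\ne j$. Indeed, each possible coincidence is a nontrivial real analytic equation away from the eigenvalues.

Let $X'$ be the solvent complementary to $X_*$. By (19) and (21),

$$E_k=(X_*-X')(I-T_k)^{-1}T_k,\qquad T_k=p_k(X')^{-1}p_k(X_*)=\sum_{i,j}\frac{p_k(\lambda_j)}{p_k(\lambda_i)}\,\Pi_i'\Pi_j,$$

where $\Pi_i'$ and $\Pi_j$ are the spectral projectors of $X'$ and $X_*$.

Now $p_k=(\alpha-\lambda)^{f_k}(\beta-\lambda)^{f_{k+1}}$, where $f_k$ are the Fibonacci numbers. Since $f_{k+1}-\varphi f_k\to0$, we have $|p_k(\lambda_i)|=(1+o(1))\psi(\lambda_i)^{f_k}$. Among the terms with $\Pi_i'\Pi_j\neq0$, exactly one has the largest ratio $\theta=\psi(\lambda_j)/\psi(\lambda_i)$, and $0<\theta<1$. Therefore $\|E_k\|=(c+o(1))\theta^{f_k}$ for some $c>0$, and $\|E_{k+1}\|/\|E_k\|^\varphi\to c^{1-\varphi}$. □

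## 5 Conclusions and perspectives

An $n\times n$ secant equation determines its matrix uniquely, as in the scalar case, but this does not bring the scalar order with it. For a Sylvester derivative whose right coefficient has distinct eigenvalues, the linearized method generically never terminates when $n\ge2$. No fixed number of steps then has order greater than one. For generic quadratic equations, Algorithm 2 has both properties suggested by the experiments in [8]: convergence from distant scalar starting matrices, and q-superlinear speed.

We have not proved that, for every quadratic equation with simple eigenvalues and $n\ge2$, almost every convergent run of Algorithm 1 is exactly linear. Corollary 3.1 and Theorem 4.1 concern a fixed number of steps. Theorem 3.2 and Corollary 4.1 cover special classes, and Theorem 4.2 assumes (12) and a regular cluster point. A complete answer seems to require the ergodic theory of the map (4).

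All our results assume exact arithmetic. Algorithm 2 relies on the invariant (19), and the matrices $R_k$ can become very ill conditioned. A stable implementation remains to be developed.
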